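# Movement Penalized Contextual Optimization Reduces to Online Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In movement penalized contextual optimization, a learner minimizes an unknown context-dependent cost from noisy bandit feedback and pays a metric cost whenever it changes its action. Ramesh et al. gave a guarantee for kernel models in short episodes and left the single-episode case open. We reduce the problem, for every model class, to online regression and the known-cost problem. Given any regression oracle and any randomized algorithm for metrical task systems, our algorithm runs in a single episode, makes polynomially many calls to both, and inherits the competitive ratio exactly. For a model class $\mathcal F$, $n$ actions and diameter $\psi$, it also matches any controller that knows the cost, up to an additive $\tilde O(\sqrt{(1+\psi)nT\log|\mathcal F|})$ over $T$ rounds. If the ratio may grow by a factor $1+\varepsilon$ and observations are bounded, the additive term becomes independent of $T$. We prove lower bounds that match up to logarithmic factors.

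## 1 Introduction

Contextual Bayesian optimization uses side information to choose actions for an objective that is still being learned [2]. When changing the action is expensive, the best action for the current context may not be worth moving to. Ramesh, Sessa, Krause and Bogunovic [1] formalized this trade-off for airborne wind turbines, which spend energy to change altitude. Their algorithm GP-MD feeds Gaussian process (GP) confidence bounds to a randomized algorithm for metrical task systems (MTS).

Their guarantee has two restrictions. The cost must lie in a reproducing kernel Hilbert space (RKHS), and time must be cut into episodes whose length is treated as a constant. Both reflect real obstacles. For a general model class, confidence intervals need not shrink on new contexts, and the usual substitute, independent randomization in every round, can move constantly. Moreover, a randomized MTS algorithm is analyzed against costs that do not depend on its coin flips. A model trained along the learner's own trajectory does depend on them. This leads to the question: *If the cost can be predicted, and could be optimized were it known, what is the price of doing both at once?*

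We show that the price is additive, and we determine its worst-case order.

**Related Work.** MTS were introduced in [3]. With known costs, the randomized competitive ratio is $O(\log^2 n)$ [4, 5], and this is tight on some metrics [6]. The closest work on unknown contextual costs is [1]. Other work treats non-contextual Bayesian optimization with movement [14], unknown quadratic costs with martingale minimizers [15], and bandit access to heuristics when costs are known [16]. Without a model, switching costs force regret of order $T^{2/3}$ even against the best fixed action [12, 13].

Without movement costs, contextual bandits reduce to online regression [7], with extensions to small losses [8] and linearly structured actions [10]. Theorems 1 and 2 are the counterparts of these reductions for MTS. To our knowledge, no such reduction was known. For delayed feedback, [11] assumes a stable oracle. We instead run copies of an arbitrary oracle on simulated data.

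Several ingredients have precedents. Xu and Zeevi [9] compute an inverse-count bonus from counterfactual actions, for i.i.d. contexts and no movement. Training a model on its own sampled outcomes is used in parallel Bayesian optimization [18]. Hellinger changes of measure are standard in interactive learning [19], as are work functions in MTS [3]. Corollary 1 uses the combination rule of Blum and Burch [17].

**Contributions.** We give a black-box reduction that preserves the guarantee of the MTS algorithm with no multiplicative loss (Theorem 1). It answers the single-episode question of [1], in expectation. A second reduction loses a factor $1+\varepsilon$ and has a smaller additive term (Theorem 2). Together with Theorem 3, they give the following worst-case rates over finite classes, up to logarithmic factors, for $\psi\ge1$ and large $n$ and $T$.

| Benchmark | Observations | Optimal additive term |
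|---|---|---|
| Any controller that knows the cost | Gaussian or bounded | $\sqrt{n\psi T\log\lvert\mathcal F\rvert}$ |
| $O(\log^2 n)$ times the offline optimum | Gaussian | $\sqrt{nT\log\lvert\mathcal F\rvert}+n\psi\log\lvert\mathcal F\rvert$ |
| $O(\log^2 n)$ times the offline optimum | Bounded | $n\psi\log\lvert\mathcal F\rvert$ |

## 2 Problem Statement

Let $(\mathcal X,d)$ be a known metric space with $n\ge2$ points, diameter $\psi$ and starting point $x_0$. The cost $f(x,e)\in[0,1]$ is unknown. The contexts $e_1,\dots,e_T$ are arbitrary but fixed before the interaction. Write $c_t=f(\cdot,e_t)$.

In round $t$ the learner sees $e_t$, chooses $x_t$, and observes $y_t$ with conditional law $\nu_{c_t(x_t)}$. We consider two models:

- *Gaussian:* $\nu_c=\mathcal N(c,1)$. This is the model of [1], up to rescaling and adding noise.
- *Binary:* $\nu_c=\mathrm{Bernoulli}(c)$. Random rounding reduces any observation in $[0,1]$ with conditional mean $c$ to this case.

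A sequence $z\in\mathcal X^T$, with $z_0=x_0$, has cost
$$\mathrm{cost}(z)=\underbrace{\sum_{t=1}^Tc_t(z_t)}_{S(z)}+\underbrace{\sum_{t=1}^Td(z_{t-1},z_t)}_{M(z)}.\tag{1}$$
Let $\mathrm{OPT}=\min_z\mathrm{cost}(z)$, and let $\mathrm{ALG}$ be the learner's expected cost. The $(\alpha,\beta)$-approximate regret is $\mathrm{ALG}-\alpha\,\mathrm{OPT}-\beta$. There are no resets, and $\beta$ is subtracted only once.

### 2.1 Regression Model

A *regression oracle* is a deterministic map from a list of past triples $(x,e,y)$ and a query $(x,e)$ to a forecast in $[0,1]$. The learner may evaluate it on any list. Let $\hat y_t$ be its forecast at $(x_t,e_t)$ given the real history. We assume that, for every rule of choosing actions,
$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(\nu_{c_t(x_t)}\,\|\,\nu_{\hat y_t}\big)\le\mathrm{Est},\qquad \mathrm{Est}\ge1.\tag{2}$$
Thus the oracle needs to be accurate only at the actions played. If $f$ lies in a known finite class $\mathcal F$ with $|\mathcal F|\ge2$, one can take $\mathrm{Est}=3\ln|\mathcal F|$ (Appendix A).

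To handle many actions, suppose that each context $e$ comes with a known kernel $k_e$ on $\mathcal X$ such that $\|f(\cdot,e)\|_{k_e}\le1$. Let $\Gamma\ge1$ satisfy
$$\Gamma\ge\sup_e\ \max_{x_1,\dots,x_{2T}}\ \ln\det\big(I+[k_e(x_i,x_j)]_{i,j}\big).\tag{3}$$
This is no restriction. The kernel $k_e(x,x')=n\,\mathbf 1\{x=x'\}$ always works, with $\Gamma=n\ln(1+2T)$.

### 2.2 Relation to Metrical Task Systems

A *base algorithm* $\mathcal A$ sees the contexts and a cost vector $\ell_t\in[0,1]^{\mathcal X}$ before each move. It has *guarantee* $(a,b)$, where $a\ge1$ and $b:\mathcal X^T\to\mathbb R\cup\{\infty\}$, if for every fixed sequence $\ell_1,\dots,\ell_T$ and every $z$,
$$\mathbb E[\text{service plus movement cost of }\mathcal A\text{ on }\ell]\le a\sum_t\ell_t(z_t)+b(z).\tag{4}$$
The function $b$ may depend on the contexts. We call $\mathcal A$ *$(\alpha,\beta)$-competitive* if $a=\alpha$ and $b=\alpha M+\beta$. Every metric admits such an algorithm with $\alpha=O(\log^2n)$ and $\beta=O(\psi\log n)$ [5, Theorem 1.3 and Corollary 1.4].

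## 3 The Rehearse Algorithm

The algorithm cuts time into blocks. Within a block, it builds surrogate costs from simulations that never see the real trajectory. Blocks are internal to the algorithm, and $\mathcal A$ always runs on the whole history.

**Menus and threads.** The *menu* of round $t$ consists of $K$ pairs of functions $\ell_{t,j},\theta_{t,j}:\mathcal X\to[0,1]$. The first is a surrogate cost. The second is large at actions that the simulations have rarely covered.

A *thread* of length $t$ is a tuple $\omega=(\rho,j_1,\dots,j_t)$, where $\rho$ is a random seed for $\mathcal A$. Let $\pi_t$ be its law when the indices are independent and uniform in $[K]$. Running $\mathcal A$ with seed $\rho$ on $\ell_{1,j_1},\dots,\ell_{t,j_t}$ gives positions $x_1(\omega),\dots,x_t(\omega)$. Put
$$\ell_t(\omega)=\ell_{t,j_t}(x_t(\omega)),\qquad\theta_t(\omega)=\theta_{t,j_t}(x_t(\omega)),\qquad d_t(\omega)=d(x_{t-1}(\omega),x_t(\omega)).$$

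**Walks.** In a block with first round $s$, a *walk* starts from a fresh thread $\omega\sim\pi_{s-1}$. In round $t$ it takes two steps.

1. *Swap* (only if $t>s$). Draw $\omega'\sim\pi_{t-1}$ and toss a fair coin. Replace $\omega$ by $\omega'$ with probability $\theta_{t-1}(\omega)$ on heads, and with probability $\theta_{t-1}(\omega')$ on tails.
2. *Extend.* Append a uniform index $j_t$ and call the result $\omega_t$. The position of the walk is $x_t(\omega_t)$.

**Rehearsals.** *Rehearsal $(t,j)$* simulates a fresh walk through rounds $s,\dots,t$, with $j_t$ set to $j$. It has its own copy of the oracle, which starts with the real data of rounds before $s$. In each round the copy makes a forecast $\hat y$ at the walk's position and then receives a label drawn from $\nu_{\hat y}$. The rehearsal returns its position $\bar x_{t,j}$ and its forecast $\bar y_{t,j}$ in round $t$.

> **Algorithm 1 (Rehearse).** Given an integer $K\le T$, set $\lambda=K/T$ and $\eta=2\Gamma/K$. Use blocks of length $L=\lceil1/\eta\rceil$, with a new real walk in each block. In round $t$:
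>
> 1. Observe $e_t$, and let $\phi$ be a feature map of $k_{e_t}$.
> 2. For $j=1,\dots,K$, writing $\phi_i=\phi(\bar x_{t,i})$ and $V_j=\lambda I+\sum_{i<j}\phi_i\phi_i^\top$:
>    - Set $\mu_j(x)=\phi(x)^\top V_j^{-1}\sum_{i<j}\tilde y_i\phi_i$ and $w_j(x)=(\phi(x)^\top V_j^{-1}\phi(x))^{1/2}$.
>    - Let $\ell_{t,j}$ be $\mu_j-w_j^2$ clipped to $[0,1]$, and let $\theta_{t,j}=\min\{1,w_j^2\}$.
>    - Run rehearsal $(t,j)$. Let $\tilde y_j$ be $\bar y_{t,j}$ clipped to the interval $\mu_j(\bar x_{t,j})\pm w_j(\bar x_{t,j})$.
> 3. Advance the real walk by one round, play its position, and record $y_t$.

In total this takes $O(TKL)$ oracle calls and $O(T^2KL)$ steps of $\mathcal A$.

### 3.1 Theoretical Guarantees

**Theorem 1.** *Let $\mathcal A$ have guarantee $(a,b)$. In both observation models, Algorithm 1 satisfies, for every $z$,*
$$\mathrm{ALG}\le a\,S(z)+b(z)+\frac{4(1+\psi)\Gamma T}{K}+289(1+a)K\,\mathrm{Est}.\tag{5}$$

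Let $K_*=\sqrt{(1+\psi)\Gamma T/(a\,\mathrm{Est})}$ and $K=\lceil K_*\rceil$. The last two terms of (5) are then
$$O\Big(\sqrt{a(1+\psi)\,\Gamma\,T\,\mathrm{Est}}\Big).\tag{6}$$
If $K_*\notin[1,T]$, this square root is at least $T$, and never moving suffices. In particular, an $(\alpha,\beta)$-competitive base algorithm gives $(\alpha,\beta)$-approximate regret (6), with the same $\alpha$ and $\beta$.

The next result compares the learner with a controller that knows $f$, instance by instance and with no approximation factor.

**Corollary 1.** *Let $\mathcal F\ni f$ be finite. For each $g\in\mathcal F$, let $\mathcal A_g$ be any randomized online rule mapping contexts to actions. There is a learner such that, on every context sequence,*
$$\mathrm{ALG}\le\mathbb E\,\mathrm{cost}(\mathcal A_f)+O\Big(\sqrt{(1+\psi)\,nT\ln|\mathcal F|\,\ln(2T)}\Big).$$

A small loss in the ratio separates $\psi$ from $T$. Algorithm 2, given in Appendix D, uses rehearsals without swaps and ends blocks according to accumulated cost. It needs neither $T$ nor $\mathrm{Est}$ as input.

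**Theorem 2.** *Let $\mathcal A$ be $(\alpha,\beta)$-competitive and let $0<\varepsilon\le1/8$. With binary observations, Algorithm 2 satisfies, for an absolute constant $C$,*
$$\mathrm{ALG}\le(1+C\varepsilon)(\alpha\,\mathrm{OPT}+\beta)+C\alpha\,n(1+\psi)\,\mathrm{Est}/\varepsilon^3 .$$
*With Gaussian observations, the same bound holds after adding $C\alpha\sqrt{nT\,\mathrm{Est}/\varepsilon}$.*

For a finite class and bounded observations, the additive term does not depend on $T$. The learner is then competitive in the classical sense, with ratio arbitrarily close to $\alpha$.

**Theorem 3.** *Let $n\ge4$, $m\ge1$ and $T\ge16mn(1+\psi)$. Let all distances equal $\psi$, and let $e_t=t$. For each statement below there is a class with $|\mathcal F|\le(nT)^m$ such that every learner satisfies the statement for some $f\in\mathcal F$.*

- *(a) With Gaussian observations, $\mathrm{ALG}\ge\sqrt{nmT}/6$ and $\mathrm{OPT}\le m\psi$.*
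- *(b) In either model, $\mathrm{ALG}\ge nm\psi/5$ and $\mathrm{OPT}\le m\psi$.*
- *(c) In either model, if $\psi\ge1$, then $\mathrm{ALG}\ge\mathrm{OPT}+\sqrt{nm\psi T}/16$.*

On this fixed context sequence a controller that knows $f$ attains $\mathrm{OPT}$, so (c) gives the lower bound in the first row of the table. Parts (a) and (b) give the other two rows, for every ratio $\alpha\le n/10$.

We outline the proof of Theorem 1, which is in Appendix C. The menus of a block are independent of its real walk, so (4) applies. The error of a menu is bounded by the squared errors of its rehearsals, each truncated at $\theta$. Simulated labels resemble real ones until the oracle has accumulated one unit of squared error, so (2) controls a rehearsal up to that moment. Afterwards the simulated oracle may be arbitrarily wrong. The swap step limits the damage: it leaves the law of the thread unchanged, but moves a walk off rarely covered actions so quickly that its expected remaining sum of $\theta$ is at most $3$.

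## 4 Applications

We use Gaussian observations and the base algorithm of [5], so $\alpha=O(\log^2n)$. The oracle bounds are proved in Appendix A.

**Kernel models.** In the setting of [1], $f$ has RKHS norm at most $B$ for a kernel $k\le1$ on action-context pairs, with maximum information gain $\gamma_T$. The GP posterior mean satisfies (2) with bound $B^2+2\gamma_T$. Restricting $B^2k$ to one context gives $\Gamma=O(\gamma_T)$ for fixed $B$. The single-episode regret is therefore
$$O\Big(\sqrt{\alpha(1+\psi)\,T\,\gamma_T\min\{\gamma_T,\,n\ln(2T)\}}\Big).$$
For fixed $n$, this is sublinear whenever $\gamma_T=o(T/\ln T)$. The episodic bound of [1] needs $\gamma_T=o(\sqrt T)$.

**General models.** Suppose the model class has a sup-norm cover of size $N$ at radius $T^{-1/2}$. Then $\mathrm{Est}=O(1+\ln N)$. For a class with $p$ bounded parameters and a polynomially Lipschitz parametrization, such as a neural network of bounded depth and bounded weights and inputs, the regret is $\tilde O(\sqrt{(1+\psi)npT})$.

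## 5 Conclusions

Learning under movement costs needs only a forecaster and a competitive algorithm, and the two can be chosen independently. Our bounds hold in expectation and for contexts that do not react to the learner, whereas the episodic bound of [1] holds with high probability. The reductions are polynomial but simulate heavily, and we have not tested them empirically. Theorem 3 shows that the term $\sqrt{\psi T}$ is necessary in Corollary 1, and Theorem 2 removes it above the optimal competitive ratio. Whether it is necessary at exactly the optimal ratio remains open.

# Supplementary Material

## A Regression Oracles

These bounds are standard (see [19, 20]). For a prior on $f$, let $q_t$ be the predictive law of $y_t$, and forecast its mean, clipped to $[0,1]$. By the chain rule, $R=\mathbb E\sum_t\mathrm{KL}(\nu_{c_t(x_t)}\|q_t)$ is the expected log ratio of the true likelihood to the marginal likelihood.

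**Finite classes.** The uniform prior gives $R\le\ln|\mathcal F|$. In the binary model $q_t=\nu_{\hat y_t}$, which proves (2). In the Gaussian model, put $p=\nu_{c_t(x_t)}$ and $Z=y-c_t(x_t)$. By Cauchy–Schwarz,
$$(\hat y_t-c_t(x_t))^2\le2\big(\mathbb E_pZ^2+\mathbb E_{q_t}Z^2\big)\int(\sqrt p-\sqrt{q_t})^2\le6\,\mathrm{KL}(p\|q_t).$$
So the left side of (2) is at most $3R$. For the uniform prior on a $T^{-1/2}$-cover of size $N$, the same argument applies with $R\le\ln N+1/2$.

**Kernels.** Let $\mathbf G$ be the Gram matrix of the queries, so that $\frac12\ln\det(I+\mathbf G)\le\gamma_T$. The minimum of the ridge objective equals $y^\top(I+\mathbf G)^{-1}y$ and is at most $B^2+\sum_t(y_t-c_t(x_t))^2$. The GP prior therefore gives $R\le B^2/2+\gamma_T$. Each $q_t$ is Gaussian with variance at most $2$, so $\mathrm{KL}(p\|q_t)\ge(\hat y_t-c_t(x_t))^2/4$. The left side of (2) is thus at most $2R$.

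## B Change of Measure

For $p,q\ge0$ and $0<\varepsilon\le1$,
$$p\le(1+\varepsilon)q+(2/\varepsilon)(\sqrt p-\sqrt q)^2.\tag{7}$$
Let $h(c,c')=1-\int\sqrt{d\nu_c\,d\nu_{c'}}$, so that $2h(c,c')\le\mathrm{KL}(\nu_c\|\nu_{c'})$. In the Gaussian model, $h=1-e^{-(c-c')^2/8}$. In the binary model, $2h$ bounds both $(c-c')^2$ and $(\sqrt c-\sqrt{c'})^2$. Hence, for $c,c'\in[0,1]$,
$$(c-c')^2\le9\,h(c,c'),\tag{8}$$
$$c\le(1+\varepsilon)c'+\delta+\Lambda\,h(c,c').\tag{9}$$
In the binary model, (9) holds with $\delta=0$ and $\Lambda=4/\varepsilon$, by (7). In the Gaussian model it holds with any $\delta>0$ and $\Lambda=3/\delta$, by (8).

**Lemma 1.** *Fix $c_1,\dots,c_N\in[0,1]$. Let $\hat y_i\in[0,1]$ and $I_i\in\{0,1\}$ be functions of $y_1,\dots,y_{i-1}$. If $I_i=1$, draw $y_i\sim\nu_{c_i}$ under $P$ and $y_i\sim\nu_{\hat y_i}$ under $Q$. If $I_i=0$, let $y_i$ be a blank under both. Put $D=\mathbb E_P\sum_iI_i\,\mathrm{KL}(\nu_{c_i}\|\nu_{\hat y_i})$. Then:*

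- *(i) $\mathbb E_Q\min\{1,\sum_iI_i\,h(c_i,\hat y_i)\}\le2D$.*
- *(ii) If $0\le Z\le Z_{\max}$, then $\mathbb E_PZ\le(1+\varepsilon)\mathbb E_QZ+2Z_{\max}D/\varepsilon$.*

*Proof.* Let $p_i,q_i$ be the densities of the first $i$ labels, and write $p=p_N$, $q=q_N$. By the chain rule $D=\mathrm{KL}(P\|Q)$. So $H=1-\int\sqrt{pq}$ satisfies $2H=\int(\sqrt p-\sqrt q)^2\le D$. Part (ii) now follows from (7).

Write $h_i=I_ih(c_i,\hat y_i)$. Integrating $\sqrt{pq}$ over $y_i,\dots,y_N$ gives at most $\sqrt{p_{i-1}q_{i-1}}$. Therefore
$$\int\sqrt{p_{i-1}q_{i-1}}-\int\sqrt{p_iq_i}=\int\sqrt{p_{i-1}q_{i-1}}\;h_i\ge\int\sqrt{pq}\;h_i .$$
Summing gives $\int\sqrt{pq}\,\sum_ih_i\le H$. Since $q\le(\sqrt p-\sqrt q)^2+2\sqrt{pq}$, the left side of (i) is at most $4H\le2D$. ∎

## C Proof of Theorem 1

### C.1 Costs in Terms of Rehearsals

Define
$$\Delta_t=\lambda+4\sum_{j=1}^K\min\big\{(\bar y_{t,j}-c_t(\bar x_{t,j}))^2,\ \theta_{t,j}(\bar x_{t,j})\big\}.$$

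**Lemma 2.** *For all $t$, $j$ and $x$,*
$$-\Delta_t\le c_t(x)-\ell_{t,j}(x)\le2\theta_{t,j}(x)+\Delta_t,\qquad\text{and}\qquad\frac1K\sum_j\theta_{t,j}(\bar x_{t,j})\le\eta .$$

*Proof.* The first claim is trivial if $\Delta_t\ge1$, so assume $\Delta_t<1$. Write $c_t=\langle\zeta,\phi\rangle$ with $\|\zeta\|\le1$. Let $\hat\zeta_j$ be the ridge estimate that defines $\mu_j$. The ridge objective at $\zeta$ exceeds its nonnegative minimum by $\Phi_j=\|\zeta-\hat\zeta_j\|_{V_j}^2$. Hence
$$\Phi_j\le\lambda+\sum_{i<j}(\tilde y_i-c_t(\bar x_{t,i}))^2,\qquad|\mu_j-c_t|\le w_j\sqrt{\Phi_j}.$$

We show by induction that $\Phi_j\le\Delta_t$. If $\Phi_i\le1$, then $c_t(\bar x_{t,i})$ lies in the $i$th clipping interval. So $|\tilde y_i-c_t(\bar x_{t,i})|$ is at most $2w_i(\bar x_{t,i})$, and also at most $|\bar y_{t,i}-c_t(\bar x_{t,i})|\le1$. Its square is at most four times the $i$th minimum in $\Delta_t$, which completes the induction.

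It follows that $|\mu_j-c_t|\le w_j^2+\Delta_t$. The first claim follows because $c_t$ and $\ell_{t,j}$ take values in $[0,1]$.

For the second claim, let $\mathbf G$ be the Gram matrix of $\phi_1,\dots,\phi_K$. Since $\min\{1,r\}\le2\ln(1+r)$, the determinant lemma gives
$$\sum_j\theta_{t,j}(\bar x_{t,j})\le2\ln\det\big(I+(T/K)\mathbf G\big)\le2\Gamma .$$
The last step applies (3) after repeating each point $\lceil T/K\rceil$ times, which gives at most $2T$ points. ∎

Now fix a block with first round $s$ and condition on everything before it. Let $\mathcal M_t$ be generated by the rehearsals of rounds $s,\dots,t$, and $\mathcal M$ by all rehearsals of the block. Rehearsals read neither the real walk nor the real observations of the block. Given $\mathcal M$, the real walk is therefore just a walk with fixed menus.

If $\omega\sim\pi_{t-1}$, the swap step moves mass from $\omega$ to $\omega'$ according to the symmetric measure
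$$\tfrac12\big(\theta_{t-1}(\omega)+\theta_{t-1}(\omega')\big)\,\pi_{t-1}(d\omega)\,\pi_{t-1}(d\omega').$$
It therefore preserves $\pi_{t-1}$. By induction,
$$\omega_t\sim\pi_t\quad\text{given }\mathcal M.\tag{10}$$

For the analysis only, attach to the real walk a *shadow* copy of the oracle, trained on its own sampled labels exactly as in a rehearsal. Denote its forecasts by $\hat y_t^\circ$. Let $R_t^\circ$ be the record of the real threads and shadow forecasts through round $t$. Let $R_{t,j}$ be the corresponding record of rehearsal $(t,j)$.

Given $\mathcal M$ and $j_t=j$, the law of $R_t^\circ$ equals the law of $R_{t,j}$ given the rehearsals before it. So, for bounded functions $F_j$ determined before rehearsal $(t,j)$,
$$\mathbb E\Big[\frac1K\sum_jF_j(R_{t,j})\,\Big|\,\mathcal M_{t-1}\Big]=\mathbb E\big[F_{j_t}(R_t^\circ)\,\big|\,\mathcal M_{t-1}\big].\tag{11}$$
Abbreviate $\theta_t=\theta_t(\omega_t)$, and let $\bar\theta_t=\int\theta_t(\omega)\,\pi_t(d\omega)$. By (10), (11) and Lemma 2,
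$$\mathbb E[\bar\theta_t\mid\mathcal M_{t-1}]=\mathbb E[\theta_t\mid\mathcal M_{t-1}]\le\eta.\tag{12}$$

### C.2 Bounding the Learning Error

Sums over time in this subsection run over the block, except in (13). Let $\mathcal G_t$ be generated by $\mathcal M_t$, all steps of the real walk through round $t$, and the shadow forecasts through round $t$.

**Lemma 3.** $\mathbb E\big[\sum_{u\ge t}\theta_u\mid\mathcal G_t\big]\le3$.

*Proof.* Imagine one more swap step after the last round. Let $\tau$ be the first $u\ge t$ such that the swap following round $u$ shows heads and replaces the thread, with $\tau=\infty$ if there is none. Given $\mathcal G_u$, such a swap has probability $\theta_u/2$. Also $\{\tau\ge u\}\in\mathcal G_u$. Hence
$$\mathbb E\Big[\sum_{u\ge t}\theta_u\mathbf 1\{\tau\ge u\}\,\Big|\,\mathcal G_t\Big]=2\,\mathbb P(\tau<\infty\mid\mathcal G_t)\le2 .$$

On heads, the decision does not look at the proposed thread. So given $\mathcal G_t$, $\mathcal M$ and $\tau=u$, the new thread has law $\pi_u$, and $\omega_v\sim\pi_v$ for every $v>u$. Given $\mathcal M_{v-1}$, the rehearsals of round $v$ are independent of $\mathcal G_t$ together with the event $\{\tau=u\}$. By (12),
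$$\mathbb E[\theta_v\mathbf 1\{\tau=u\}\mid\mathcal G_t]=\mathbb E[\bar\theta_v\mathbf 1\{\tau=u\}\mid\mathcal G_t]\le\eta\,\mathbb P(\tau=u\mid\mathcal G_t).$$
The rounds after $\tau$ thus contribute at most $\eta(L-1)\le1$. ∎

Let $r_t=\hat y_t^\circ-c_t(x_t)$. Let $\sigma$ be the first round with $\sum_{t\le\sigma}r_t^2>1$, or $\infty$ if there is none. This is a stopping time for $(\mathcal G_t)$, so Lemma 3 gives
$$\mathbb E\sum_t\min\{r_t^2,\theta_t\}\le\mathbb E\sum_{t<\sigma}r_t^2+3\,\mathbb P(\sigma<\infty)\le4\,\mathbb E\min\Big\{1,\sum_tr_t^2\Big\}.$$

Given $\mathcal M$ and the real walk, the real labels and the shadow labels have the laws $P$ and $Q$ of Lemma 1, with all $I_i=1$. By (8) and Lemma 1(i), the right side is at most $72\,\mathbb ED$. Here $\mathbb ED$ is the block's contribution to the left side of (2). Summing over blocks and using (11),
$$\mathbb E\sum_{t=1}^T\Delta_t\le\lambda T+4K\cdot72\,\mathrm{Est}\le289K\,\mathrm{Est}.\tag{13}$$

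### C.3 Bounding the Regret

The real movement in round $t$ equals $d_t(\omega_t)$ unless the thread was just replaced, in which case it is at most $\psi$. Block boundaries cause at most $T/L\le\eta T$ replacements. By (10) and (12), swaps cause at most $\eta T$ in expectation. Lemma 2 bounds the service cost in round $t$ by $\ell_t(\omega_t)+2\theta_t+\Delta_t$. Using (10) and (12) again,
$$\mathrm{ALG}\le\mathbb E\int\sum_t\big(\ell_t(\omega)+d_t(\omega)\big)\,\pi_T(d\omega)+2(1+\psi)\eta T+\mathbb E\sum_t\Delta_t .$$

Fix all menus and the indices $j_1,\dots,j_T$. The remaining integral over $\rho$ is the expected cost of $\mathcal A$ on a fixed sequence. By (4) and Lemma 2, it is at most
$$a\sum_t\ell_{t,j_t}(z_t)+b(z)\le a\,S(z)+b(z)+a\sum_t\Delta_t .$$
Substituting (13) and $\eta=2\Gamma/K$ proves (5). ∎

## D Proof of Theorem 2

### D.1 Algorithm

Let $G=(1+\psi)/\varepsilon$. Walks now omit the swap step. Each walk has a *meter*, which is zero at the start of the block. A walk is *active* in a round if its meter is below $G/\varepsilon$ when the round begins. In an active round $t$, the meter grows by the walk's forecast plus $d_t(\omega_t)$. The real walk uses the real forecasts $\hat y_t$.

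A rehearsal follows its thread whether or not it is active. It now also returns its movement $\bar d_{t,j}$ and its activity indicator $\bar I_{t,j}$ in round $t$. If inactive, it reports $\bar y_{t,j}=0$.

> **Algorithm 2.** Start with $W_0=d(x_0,\cdot)$. In round $t$, put $K=\lceil nt^2/\varepsilon\rceil$, $\kappa=n/(\varepsilon K)\le t^{-2}$ and $U\equiv0$.
>
> 1. For $j=1,\dots,K$:
>    - Call $x$ *supported* if $W_{t-1}(x)+U(x)\le W_{t-1}(x')+U(x')+d(x',x)$ for all $x'$.
>    - Set $\ell_{t,j}(x)=U(x)$ if $x$ is supported, and $\ell_{t,j}(x)=1$ otherwise.
>    - Run rehearsal $(t,j)$, and increase $U(\bar x_{t,j})$ by $\kappa\,(\bar y_{t,j}-\ell_{t,j}(\bar x_{t,j}))_+$.
> 2. Let $U_t=U$ and $W_t(x)=\min_{x'}\{W_{t-1}(x')+U_t(x')+d(x',x)\}$.
> 3. Let $g_t=\frac1K\sum_j(\bar y_{t,j}+\bar I_{t,j}\bar d_{t,j})$. Advance the real walk and play its position.
> 4. End the block if its sum of $g_t$ has reached $G$, or if the real meter has reached $G/\varepsilon$.

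Thus $W_t$ is the work function of the costs $U_1,\dots,U_t$. It is 1-Lipschitz and nondecreasing in $t$, and $W^*=\min_xW_T(x)$ is the offline optimum for these costs. We suppress the dependence of $K$ and $\kappa$ on $t$. Note that $\kappa K=n/\varepsilon$ in every round.

### D.2 Costs in Terms of the Work Function

**Lemma 4.** *The following hold in every realization.*

- *(a) For all $j_1,\dots,j_T$, the offline optimum for $\ell_{1,j_1},\dots,\ell_{T,j_T}$ is at most $W^*$.*
- *(b) $\sum_t\frac1K\sum_j(\bar y_{t,j}-\ell_{t,j}(\bar x_{t,j}))_+\le2\varepsilon W^*+1$.*
- *(c) For every $r\ge0$, $U_t(x)\le r+\kappa\sum_{j:\,\bar x_{t,j}=x}(\bar y_{t,j}-r)_+$.*

*Proof.* (a) We show by induction that the work function $W'_t$ of this sequence is at most $W_t$. Let $U\le U_t$ be the vector used at step $j_t$. Given $x$, let $x'$ minimize $W_{t-1}(x')+U(x')+d(x',x)$. By the triangle inequality $x'$ is supported, so $\ell_{t,j_t}(x')=U(x')$. Hence $W'_t(x)\le W_{t-1}(x')+U(x')+d(x',x)\le W_t(x)$.

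(b) The left side equals $(\varepsilon/n)\sum_{t,x}U_t(x)$. The value $U(x)$ increases only while $x$ is supported, and by at most $\kappa$ at a time. Support just before the last increase gives $W_t(x)\ge W_{t-1}(x)+U_t(x)-\kappa$. This also holds if $U(x)$ never increases.

If $x^*$ minimizes $W_T$, then $d(x_0,x^*)=W_0(x^*)\le W^*$. By the Lipschitz property, $W_T(x)\le2W^*+W_0(x)$. So $\sum_tU_t(x)\le2W^*+\sum_tt^{-2}$ for every $x$, and (b) follows.

(c) An increase replaces $U(x)$ by $(1-\kappa)U(x)+\kappa\bar y_{t,j}$. By convexity, it raises $(U(x)-r)_+$ by at most $\kappa(\bar y_{t,j}-r)_+$. ∎

Let $\mathsf g=\mathbb E\sum_tg_t$. Given everything before it, rehearsal $(t,j)$ follows a $\pi_{t-1}$-thread extended by $j$. Hence
$$\mathbb E\sum_t\frac1K\sum_j\big(\ell_{t,j}(\bar x_{t,j})+\bar d_{t,j}\big)=\mathbb E\int\sum_t\big(\ell_t(\omega)+d_t(\omega)\big)\,\pi_T(d\omega)\le\alpha\,\mathbb EW^*+\beta,$$
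by (4) and Lemma 4(a). Adding Lemma 4(b) gives
$$\mathsf g\le(\alpha+2\varepsilon)\,\mathbb EW^*+\beta+1.\tag{14}$$

### D.3 Bounding the Learning Error

Fix a block and condition on its past. For the analysis, continue its rehearsals and its walk until the sum of $g_t$ reaches $G$ or round $T$ is over, even if the real meter ends the block earlier. Call this the *planned* block. Whether round $t$ belongs to it is determined by $\mathcal M_{t-1}$, so (11) can be summed over it.

Let $g^{\rm pl}$ and $g^{\rm act}$ be the sums of $g_t$ over the planned and the actual block. Let $Y$ and $Y^\circ$ be the final meters with real and shadow forecasts. A round adds at most $1+\psi$ to each, so $g^{\rm pl}\le2G$ and $Y,Y^\circ\le2G/\varepsilon$.

Given $\mathcal M$ and the walk, apply Lemma 1 with the activity indicators as $I_i$. Under $P$ the active rounds are exactly those of the actual block. So $\mathbb ED$ is again the block's contribution to (2).

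*The real meter.* By (11), $\mathbb EY^\circ=\mathbb Eg^{\rm pl}$. Lemma 1(ii) then gives
$$\mathbb EY\le(1+\varepsilon)\,\mathbb Eg^{\rm pl}+4G\,\mathbb ED/\varepsilon^2 .$$
The two blocks differ only if $Y\ge G/\varepsilon$, so $g^{\rm pl}\le g^{\rm act}+2\varepsilon Y$. Let $\mathsf y$ be the expected sum of $Y$ over all blocks. Summing, rearranging and using $\varepsilon\le1/8$,
$$\mathsf y\le(1+5\varepsilon)\,\mathsf g+6(1+\psi)\,\mathrm{Est}/\varepsilon^3.\tag{15}$$

*The surrogate optimum.* Let $z$ attain $\mathrm{OPT}$. Then $W^*\le\sum_tU_t(z_t)+M(z)$. Lemma 4(c), with $r=(1+\varepsilon)c_t(z_t)+\delta$, gives
$$W^*\le(1+\varepsilon)\,\mathrm{OPT}+\delta T+\frac n\varepsilon\sum_t\frac1K\sum_j\big(\bar y_{t,j}-(1+\varepsilon)c_t(\bar x_{t,j})-\delta\big)_+ .$$
The terms of the double sum are nonnegative, so we may extend each block to its planned version. By (11), a block then contributes the expectation of
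$$\sum_tI_t\,\big(\hat y_t^\circ-(1+\varepsilon)c_t(x_t)-\delta\big)_+,$$
where $I_t$ is the shadow's activity indicator. This sum is at most $Y^\circ\le2G/\varepsilon$. By (9), it is also at most $\Lambda\sum_tI_t\,h(c_t(x_t),\hat y_t^\circ)$. Lemma 1(i) bounds its expectation by $2(2G/\varepsilon+\Lambda)\,\mathbb ED$. Therefore
$$\mathbb EW^*\le(1+\varepsilon)\,\mathrm{OPT}+\delta T+\frac{2n}\varepsilon\Big(\frac{2(1+\psi)}{\varepsilon^2}+\Lambda\Big)\mathrm{Est}.\tag{16}$$

### D.4 Bounding the Regret

Every block except the last has $g^{\rm act}+Y\ge G$. Changing threads at block boundaries therefore costs at most $\varepsilon(\mathsf g+\mathsf y)$ in expectation. All other movement is counted in the meters. Applying (9) to $c_t(x_t)$ and $\hat y_t$, and then (2), gives
$$\mathrm{ALG}\le(1+2\varepsilon)\,\mathsf y+\varepsilon\,\mathsf g+\delta T+\Lambda\,\mathrm{Est}.$$
Substituting (15), (14) and (16) in turn,
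$$\mathrm{ALG}\le(1+O(\varepsilon))(\alpha\,\mathrm{OPT}+\beta)+O(\alpha)\Big(\delta T+\frac{n\Lambda\,\mathrm{Est}}\varepsilon+\frac{n(1+\psi)\,\mathrm{Est}}{\varepsilon^3}\Big).$$
In the binary model take $\delta=0$ and $\Lambda=4/\varepsilon$. In the Gaussian model take $\delta=\sqrt{n\,\mathrm{Est}/(\varepsilon T)}$ and $\Lambda=3/\delta$. ∎

## E Proof of Corollary 1

Draw and fix the seeds of all controllers, so that each $\mathcal A_g$ follows a path $z^g$ revealed online. Add the path that stays at $x_0$, giving $N=|\mathcal F|+1$ paths. We may assume $(1+\psi)\ln N\le T$, since otherwise never moving suffices.

On input $\ell$, give each path the loss $\ell_t(z_t)+d(z_{t-1},z_t)\in[0,1+\psi]$. The smallest total loss satisfies $L^*\le T$. Following [17], let $\mathcal A$ follow a path sampled from exponential weights with rate $\iota=\sqrt{\ln N/((1+\psi)T)}$, coupling consecutive samples maximally.

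The expected loss is at most $(1+\iota(1+\psi))(L^*+\iota^{-1}\ln N)$. The probability of changing paths after a round is at most $\iota$ times that round's expected loss, and a change costs at most $\psi$. The expected cost of $\mathcal A$ is thus at most
$$(1+\iota(1+\psi))^2(L^*+\iota^{-1}\ln N)\le L^*+7\sqrt{(1+\psi)T\ln N}.$$
So (4) holds with $a=1$, with $b=M+7\sqrt{(1+\psi)T\ln N}$ on these paths, and with $b=\infty$ elsewhere. Apply Theorem 1 and (6) with $z=z^f$, $\Gamma=n\ln(1+2T)$ and $\mathrm{Est}=3\ln|\mathcal F|$. Then average over the seeds. ∎

## F Proof of Theorem 3

Each construction has $m$ consecutive segments, with zero cost afterwards. Each segment has an independent, uniformly random hidden parameter taking at most $nT$ values, so $|\mathcal F|\le(nT)^m$. It suffices to bound the average cost of one segment given the past.

**(a)** Segments have length $\tau=\lfloor T/m\rfloor$. A hidden action costs $0$, and the others cost $\epsilon=\frac12\sqrt{n/\tau}$. Then $\mathrm{OPT}\le m\psi$. Let $N_i$ count the plays of action $i$. Let $\mathbb E_i$ refer to hidden action $i$, and $\mathbb E_0$ to the instance in which all actions cost $\epsilon$. Pinsker's inequality gives
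$$\mathbb E_iN_i\le\mathbb E_0N_i+\tfrac{\tau\epsilon}2\sqrt{\mathbb E_0N_i}.$$
The average over $i$ is at most $\tau/n+\tau/4\le\tau/2$. So each segment costs at least $\epsilon\tau/2=\sqrt{n\tau}/4$. Since $\tau\ge T/(2m)$, the total is at least $\sqrt{nmT}/6$.

In (b) and (c) we couple the learner with a *null run* in which every cost in the segment is $1$. The two runs agree until the learner first plays an action of cost zero.

**(b)** Segments have length $\lceil n\psi\rceil$. A hidden action costs $0$ and the others cost $1$, so $\mathrm{OPT}\le m\psi$. With probability at least $1/2$, the hidden action is not among the first $\lfloor n/2\rfloor$ distinct actions of the null run. The learner then either never finds it and pays at least $n\psi$, or moves at least $\lfloor n/2\rfloor$ times. Its expected cost per segment is at least $\frac12\lfloor n/2\rfloor\psi\ge n\psi/5$.

**(c)** Let $\tau=\lfloor\frac12\sqrt{n\psi T/m}\rfloor\ge n\psi$ and $J=\lceil2\tau/(n\psi)\rceil\le3\tau/(n\psi)$. Each segment consists of $J$ windows of length $\tau$, and $mJ\tau\le T$. All costs equal $1$, except that one hidden action costs $0$ throughout one hidden window. Moving to that action gives cost at most $J\tau-\tau+\psi$ per segment.

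Suppose the null run visits $N_0$ distinct window-action pairs. Given the null run, the learner finds the hidden pair with probability $N_0/(nJ)$. It reaches the $i$th pair of the null run with probability at least $1-(i-1)/(nJ)$, so it visits at least $N_0/2$ pairs in expectation. If it moves $R$ times in the segment, it visits at most $J+R$ pairs. Hence it finds the hidden pair with probability at most $2(J+\mathbb ER)/(nJ)$. Its expected cost is at least
$$J\tau-\frac{2\tau(J+\mathbb ER)}{nJ}+\psi\,\mathbb ER\ge J\tau-\frac\tau2 ,$$
where we used $n\ge4$ and $J\ge2\tau/(n\psi)$. The gap per segment is at least $\tau/2-\psi\ge\tau/4$. Since $\tau\ge\frac14\sqrt{n\psi T/m}$, the total gap is at least $\sqrt{nm\psi T}/16$. ∎
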